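# The smallest possible overtraining near the interpolation threshold in two-layer ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how little a network can overtrain when it fits noisy labels with about as many parameters as samples. With fixed features, the test error of an exact fit diverges at this point. We determine what becomes possible when the first layer is also adjustable. A teacher of fixed size labels $P=\alpha N$ Gaussian inputs in $N$ dimensions, with Gaussian noise of variance $\sigma^2$. The student has $\gamma\alpha$ rectified linear units without biases, and so has about $\gamma$ parameters per sample. We take $N\to\infty$ and then $\alpha\to\infty$. For every $0<\gamma<3/2$, the smallest attainable sum of training error and excess test error is $\sigma^2\alpha^{-2\gamma/(9-4\gamma)+o(1)}$. For $1<\gamma<3/2$ this rate is attained with zero training error. Thus the best exact fit has vanishing excess error arbitrarily close to the interpolation threshold, where its exponent tends to $2/5$. The lower bound allows arbitrary weights, and therefore applies to every training algorithm. The upper bound is an existence result: we do not show that gradient descent finds these networks.

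## 1. Introduction

Neural networks can fit noisy labels and still predict well, but the price of doing so depends on their size. Advani and Saxe (2017) found that overtraining is worst when the number of parameters matches the number of samples, the peak of what is now called double descent (Belkin et al., 2019). In linear models they traced the peak to small eigenvalues of the input correlations, which make the test error diverge. When they trained both layers of a nonlinear network, the peak again appeared near one parameter per sample, but the error seemed to level off. This difference raises two questions. Must a network that chooses its own features overtrain at the threshold? If not, how small can its error be?

For fixed features there is no room for improvement. Under a full-rank condition, interpolating $P$ samples with $p\ge P$ features has expected excess error at least $\sigma^2P/(p+1-P)$ (Holzmüller, 2021). Even an approximate fit, with training error at most $\tau\sigma^2<\sigma^2$, costs at least $\sigma^2(P/p)(1-\sqrt\tau)^2$ (Ghosh and Belkin, 2022).

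Less is known when the features can move. The peak has been studied as a jamming transition (Spigler et al., 2019). Extending Baum (1988), Bubeck et al. (2020) interpolate real labels using four parameters per sample. Laws of robustness bound the Lipschitz constant of an interpolant (Bubeck and Sellke, 2021), recently without restrictions on the weights (Shmalo, 2026). Montanari and Zhou (2022), following Bickel, Kur, and Nadler (2018), bound how unusual a projection of Gaussian data can be, and deduce a bound on the interpolation threshold. To our knowledge, this literature does not determine the best test error near one parameter per sample.

In this paper we find its exponent in a student-teacher setting. First, in Section 2, we state the result and give the counting argument that suggests it. Next, in Section 3, we construct networks that store the noise in thin ridges made of three units each. The idea of confining noise to a small region is familiar (Baum, 1988; Belkin, Hsu, and Mitra, 2018). The difficulty here is to do so without wasting parameters. Finally, in Section 4, we show that no other arrangement of the units has a better exponent.

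## 2. Overtraining in networks with an adjustable first layer

We draw $P=\lfloor\alpha N\rfloor$ independent inputs $x_\mu\sim\mathcal N(0,I_N)$ and label them by

$$y_\mu=\bar f(x_\mu)+\xi_\mu, \tag{1}$$

where the $\xi_\mu\sim\mathcal N(0,\sigma^2)$ are independent noise and $\sigma>0$. The student is

$$f(x)=\sum_{j=1}^{N_h}a_j\,\phi(w_j\cdot x),\qquad \phi(s)=\max(s,0),\qquad N_h=\lfloor\gamma\alpha\rfloor. \tag{2}$$

The teacher $\bar f$ has the same form, with a fixed number $N_t$ of units. The training and estimation errors are

$$E_t=\frac1P\sum_\mu\big(y_\mu-f(x_\mu)\big)^2,\qquad E_{\rm est}=\|f-\bar f\|^2, \tag{3}$$

where $\|\cdot\|$ is the Gaussian $L^2$ norm. The generalization error is $\sigma^2+E_{\rm est}$. Throughout, "with high probability" refers to $N\to\infty$ at fixed $\alpha$. Define

$$\kappa_*(\gamma)=\frac{2\gamma}{9-4\gamma}. \tag{4}$$

**Theorem 1 (Overtraining can vanish near the threshold).** *Let $0<\gamma<3/2$ and $\kappa<\kappa_*(\gamma)$. For all sufficiently large $\alpha$, with high probability some student has $E_t+E_{\rm est}\le\sigma^2\alpha^{-\kappa}$. If $\gamma>1$, it can be chosen with $E_t=0$.*

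**Theorem 2 (No weights give a better exponent).** *Let $0<\gamma<3/2$ and $\kappa>\kappa_*(\gamma)$. For all sufficiently large $\alpha$, with high probability every student has $E_t+E_{\rm est}>\sigma^2\alpha^{-\kappa}$.*

For $\gamma<1$ an exact fit is almost surely impossible, since the attainable label vectors lie in finitely many subspaces of dimension at most $N_hN<P$. Hence $\gamma=1$ is the interpolation threshold, and the exponent of the best exact fit tends to $\kappa_*(1)=2/5$ as $\gamma\downarrow1$. With $\gamma P$ fixed features, by comparison, the expected excess error is asymptotically at least $\sigma^2/(\gamma-1)$ for every $\alpha$.

By rescaling we set $\sigma=1$. Constants $C$ do not depend on $\alpha$ or $N$, and terms $o(1)$ and $o(\alpha)$ refer to $\alpha\to\infty$ after $N\to\infty$. Factors $\mathrm{poly}(N)$ may depend on $\alpha$.

### 2.1 Origin of the exponent

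The following heuristic is not used in the proofs. Three units can form a ridge of unit height and width $\eta^2/\alpha$, so that $\gamma\alpha/3$ ridges cost about $\eta^2$ in test error. A sample lands on some ridge, at a height within $\eta$ of its noise value, with probability about $\eta^3$. To specify a ridge at this accuracy we must place one side to precision $\eta^3/\alpha$, and the other side to relative precision $\eta$. This gives $(\alpha/\eta^4)^N$ distinguishable ridges. Balancing choices against constraints,

$$(\alpha/\eta^4)^{\gamma P/3}\,\eta^{3P}\approx1,$$

yields $\eta^2\approx\alpha^{-\kappa_*}$.

## 3. Memorizing noise with thin tents

We now prove Theorem 1. The student will be $\bar f+g$, where $g$ fits the noise and has small norm. Our building block is the *tent*

$$T(s,t)=\phi(s)+\phi(-t)-\phi(s-t)=\min(|s|,|t|)\,\mathbf 1[st>0]. \tag{5}$$

In particular, $T\big((v+Mu)\cdot x,(v-Mu)\cdot x\big)=\phi(|v\cdot x|-M|u\cdot x|)$.

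Tents let us repair a few errors cheaply. Take at most $N-1$ samples whose residuals have the same sign. Choose $u$ orthogonal to these inputs and to no others, and choose $v$ to reproduce the absolute residuals. As $M\to\infty$, the signed tent corrects these samples, vanishes on all other samples, and has norm tending to zero. Thus $n$ samples can be repaired exactly with at most $3n/(N-1)+6$ units, at arbitrarily small cost.

### 3.1 A planted dataset

Fix $\ell>3/\gamma$ with $2/(3\ell-4)>\kappa$, taking $\ell<3$ when $\gamma>1$. Note that $\ell>2$. Each tent will hold about $\ell N$ samples. Fix $\delta<1/10$ with $3/\ell+26\delta<\gamma$. Let $J$ be the largest even integer at most $(1-3\delta)\alpha/\ell$, and set

$$K=\lfloor\ell N/2\rfloor,\qquad \eta=(C_0/J)^{1/(3\ell-4)},\qquad M=J/\eta^2, \tag{6}$$

where $C_0$ is a large constant.

Fix a coordinate vector $e_0$, and condition on the values $x_{\mu0}=e_0\cdot x_\mu$ and $\xi_\mu$. With high probability we can select $JK$ samples of each noise sign for which $|x_{\mu0}|$ and $|\xi_\mu|$ lie in $[\delta,1/\delta]$. These number $P'=2JK\ge(1-4\delta)P$. Split each sign class equally into two parts, labelled $+$ and $-$. This gives four *types* of sample.

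Draw a uniformly random orthonormal frame $u_1,v_1,\dots,u_J,v_J$ orthogonal to $e_0$. Tent $j$ has an output sign $o_j$, positive for half of the tents, and two *flanks* $f=(j,\pm)$ with weight vectors

$$p_{j\pm}=\delta^{-3}e_0+v_j\pm Mu_j. \tag{7}$$

The output sign and flank label give $J/2$ flanks of each type. Assign the selected samples uniformly at random to flanks of their type, with $K$ samples on each flank. In the *planted* dataset, the remaining coordinates of a sample on flank $f$ are Gaussian conditioned on

$$|r_\mu|\le\eta,\qquad r_\mu=\operatorname{sign}(x_{\mu0})|\xi_\mu|-p_f\cdot x_\mu. \tag{8}$$

Let $\mathcal L$ be the density of the planted inputs relative to the true inputs, averaged over frames and assignments. We show in Appendix A that

$$\mathbb E\,\mathcal L^2\le e^{o(1)P'}. \tag{9}$$

### 3.2 Fitting the planted samples

Take corrections $\Delta_{j+},\Delta_{j-},\Delta_{j0}$ orthogonal to $e_0$ and to the frame. Put

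$$s_j=(p_{j+}+\Delta_{j+})\cdot x,\qquad t_j=(p_{j-}+\Delta_{j-})\cdot x,\qquad D_j=\Delta_{j0}\cdot x/\sqrt J,$$

and define

$$g(x)=\sum_jo_j\big[\phi(s_j)+\phi(-t_j)-\phi(s_j-t_j-2D_j)-D_j\big]. \tag{10}$$

This uses $3J+2$ units, two of them for the linear term. When $|s_j-t_j|\ge2|D_j|$, the bracket equals $T(s_j,t_j)+\operatorname{sign}(s_j-t_j)D_j$. The third unit therefore adds a weak feature that acts on the samples of *other* tents. This is how all three weight vectors are put to use.

Let

$$Y_j=\delta^{-3}|e_0\cdot x|+|v_j\cdot x|+|\Delta_{j+}\cdot x|+|\Delta_{j-}\cdot x|+|D_j|.$$

The $j$th bracket equals $\operatorname{sign}(u_j\cdot x)D_j$ when $M|u_j\cdot x|>Y_j$, and differs from it by at most $3Y_j$ otherwise. Call a sample on flank $f=(j,\pm)$ *regular* if, at its input,

$$|v_j\cdot x|\le1/\delta,\qquad |\Delta_{j+}\cdot x|+|\Delta_{j-}\cdot x|+|D_j|\le\delta/2,\qquad M|u_i\cdot x|>Y_i\quad(i\ne j). \tag{11}$$

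At a regular sample, $s_j$ and $t_j$ both have the sign of $x_{\mu0}$. The assigned flank has magnitude at most $2/\delta$, and the other has magnitude at least $\delta^{-2}$. So $g(x_\mu)=\xi_\mu$ is equivalent to

$$\Delta'_f\cdot x_\mu+\frac1{\sqrt J}\sum_{i\ne j}\tau_{\mu i}\,\Delta_{i0}\cdot x_\mu=r_\mu, \tag{12}$$

where $\Delta'_{j\pm}=\Delta_{j\pm}\mp\Delta_{j0}/\sqrt J$. The $\tau_{\mu i}=o_io_j\operatorname{sign}(x_{\mu0})\operatorname{sign}(u_i\cdot x_\mu)$ are independent uniform signs.

If $\gamma\le1$ we set all corrections to zero, and every regular sample is fitted within $\eta$. If $\gamma>1$, then (12) has about $\ell JN$ equations and $3JN$ unknowns, with $\ell<3$. Appendix B shows that, with probability at least $0.8$, it is solvable and its minimum-norm solution gives

$$\sum_j|\Delta_j|^2\le CJ\eta^2, \tag{13}$$

where $\Delta_j$ collects the three corrections of tent $j$. Every regular sample is then fitted exactly.

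**Most samples are regular.** The first condition in (11) fails on a fraction at most $2\delta$, by the law of large numbers. After projection off $e_0$ and the frame, the inputs of each tent form a Gaussian matrix, which has norm at most $C\sqrt N$ with high probability. By (13), the second condition therefore fails on a fraction at most $C\eta^2$. The same bound shows that $\sum_iY_i$ averages at most $CJ$ over the samples. For $i\ne j$, the magnitude $|u_i\cdot x_\mu|$ is independent of the corrections and of the $Y_i$. The third condition thus fails on an expected fraction at most $CJ/M=C\eta^2$.

**The test error is small.** At a fresh input the $u_j\cdot x$ are independent of each other and of all the $Y_i$ and $D_i$. Hence

$$\|g\|^2\le\frac CJ\sum_j|\Delta_{j0}|^2+\frac CM\sum_j(1+|\Delta_j|)^3+C\Big(\frac1M\sum_j(1+|\Delta_j|)^2\Big)^2\le C\eta^2. \tag{14}$$

For the middle term, the corrections are nonzero only when $\ell<3$. In that case $\eta^3\le CJ^{-3/5}$, so $\sum_j|\Delta_j|^3\le CJ^{3/2}\eta^3\le CJ$.

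### 3.3 From planted to Gaussian inputs

Let $F$ be the largest number of selected samples fitted by a network with $3J+2$ units that satisfies the final bound in (14). Here "fitted" means exactly if $\gamma>1$, and within $\eta$ otherwise. We have shown that $F\ge(1-3\delta)P'$ with planted probability at least $1/2$. By Cauchy–Schwarz and (9), the same event has true probability at least $e^{-o(1)P'}$.

We boost this probability by concentration, following Frieze (1990); see also Achlioptas and Coja-Oghlan (2008) for transfers from planted models. Changing one input changes $F$ by at most one, so each tail of $F-\mathbb EF$ beyond $s$ has probability at most $e^{-2s^2/P'}$. The upper tail forces $\mathbb EF\ge(1-3\delta-o(1))P'$. The lower tail then gives $F\ge(1-4\delta)P'$ with high probability.

At most $8\delta P$ samples remain, and we repair them with at most $25\delta\alpha$ units. The student has at most $N_t+3J+2+25\delta\alpha\le N_h$ units. It satisfies $E_t+E_{\rm est}\le C\eta^2\le\alpha^{-\kappa}$, with $E_t=0$ when $\gamma>1$. This proves Theorem 1. ∎

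## 4. Unavoidable overtraining for arbitrary weights

We turn to Theorem 2, for which it suffices to take $\kappa_*<\kappa<1$. In this section

$$\eta^2=\alpha^{-\kappa},\qquad \lambda=\log\alpha,\qquad m=N_h+N_t.$$

Suppose a student has $E_t+E_{\rm est}\le\eta^2$. Since $\phi(s)=(|s|+s)/2$, we can write $f(x)-\bar f(x)=g(Ux)$. Here $U$ is an $m\times N$ matrix with orthonormal rows, and

$$g(z)=\sum_{j=1}^ma_j|u_j\cdot z|+c\cdot z,\qquad \|g\|\le\eta. \tag{15}$$

After merging repeated directions and padding with zero amplitudes, the unit vectors $u_j\in\mathbb R^m$ are distinct up to sign. We write $z_\mu=Ux_\mu$, and use "most" to mean all but a fraction $o(1)$. Most samples have $|g(z_\mu)-\xi_\mu|\le\lambda\eta$, and hence $|g(z_\mu)|\ge\lambda^{-1/2}$.

Our plan is to blur $U$ with noise while preserving two unlikely properties of the data. We then compare their probability with the information left in the blurred matrix, as in PAC-Bayesian bounds (McAllester, 1999). All estimates will be uniform over $g$ and $U$.

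### 4.1 Clusters of hidden units

The distance between two units is $\min_\pm|u_i\pm u_j|$. For $r\le1/16$, an *$r$-cluster* is a set $\Gamma$ of at most three units, with diameter at most $4r$ and distance at least $r$ from every other unit. Choose a member $u_\Gamma$, orient the others towards it, and define

$$v_\Gamma=\sum_{j\in\Gamma}a_ju_j=v^\parallel u_\Gamma+v^\perp,\qquad H_r(\Gamma)=r|v^\parallel|+|v^\perp|,$$

with $v^\perp\perp u_\Gamma$. For one unit, $H_r=r|a_1|$. For a pair at distance $d$, $H_r$ is within constant factors of $r|a_1+a_2|+d|a_2|$. Appendix C shows that if $r$ is a power of two, then every family of disjoint $r$-clusters satisfies

$$\sum_\Gamma rH_r(\Gamma)^2\le\eta^2\log^C(\alpha/r), \tag{16}$$

however large the other amplitudes may be.

The *components at scale $r$* are those of the graph joining units at distance less than $r$. Let $\rho_j$ be the largest $r\le1/16$ at which the component of $j$ has at most two members. We call that component the *group* of $j$. Groups partition the units, and members of a group share the same $\rho$. Set $\omega=\lambda^B\eta^2/\alpha$, where the constant $B$ is chosen below. A group is *coarse* if $\rho\ge1/\alpha$, *intermediate* if $\omega\le\rho<1/\alpha$, and *tight* if $\rho<\omega$.

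Let $\mathcal T$ consist of the triples that form a component both at scale $1/\alpha$ and at scale $\eta^2$, and put $k=|\mathcal T|$. For $\Gamma\in\mathcal T$, let $r_\Gamma$ be the largest scale up to $1/16$ at which it is a component. Summing (16) over $O(\lambda)$ dyadic scales gives

$$\sum_{\text{non-tight groups}}\rho H_\rho^2+\sum_{\Gamma\in\mathcal T}r_\Gamma H_{r_\Gamma}(\Gamma)^2\le\lambda^C\eta^2, \tag{17}$$

with $C$ independent of $B$.

We next divide the non-tight groups into *atoms* $A$, each with a resolution $s_A$. Write $\beta=\sqrt{\rho/\alpha}$.

| Group | Atoms | Resolution |
|---|---|---|
| intermediate | the group | $\rho$ |
| coarse, one unit | the unit | $\sqrt{\rho\beta}$ |
| coarse pair, $d\le\beta$ | the pair | $\beta$ |
| coarse pair, $d>\beta$ | each unit separately | $\sqrt{d\beta}$ |

Let $u_A$ be a member of $A$. Put $h_A=s_A|a_1|$ for one unit and $h_A=s_A|a_1+a_2|+d|a_2|$ for a pair. Each coarse atom has $s_A\ge1/\alpha$ and $h_As_A\le CH_\rho\beta$. By Cauchy–Schwarz and (17),

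$$\sum_{\text{coarse}}h_As_A\le\lambda^C\eta,\qquad \frac1\alpha\sum_{\text{intermediate}}h_A\le\frac{\lambda^C\eta}{\sqrt{\alpha\omega}}=\lambda^{C-B/2}. \tag{18}$$

### 4.2 The cost of resolving the clusters

The blur will be governed by the matrix $S$ defined by

$$S^{-1}=I+\sum_j\frac{u_ju_j^T}{\max(\rho_j,\omega)^2}+\sum_{A\text{ coarse}}\frac{u_Au_A^T}{s_A^2}+\frac\alpha{\eta^2}\sum_{\Gamma\in\mathcal T}v_\Gamma v_\Gamma^T. \tag{19}$$

Write $|b|_S^2=b^TSb$. Then $S\preceq I$, $|u_j|_S\le\max(\rho_j,\omega)$, and $|u_A|_S\le s_A$. We claim that

$$\frac{\log\det S^{-1}}{2\lambda}+\frac\kappa2(m-k)\le\frac{1+2\kappa}3\,m+o(\alpha). \tag{20}$$

We add the terms of (19) one at a time. Adding $bb^T$ to a positive matrix $G$ multiplies its determinant by $1+b^TG^{-1}b$.

Take the first sum in increasing order of $\tilde\rho_j=\max(\rho_j,\omega)$. Let $d_j$ be the distance to the nearest earlier unit, capped at one, with $d_1=1$. Comparing $u_j$ with that unit bounds its factor by $1+(1+d_j/\tilde\rho_j)^2$. So this sum contributes at most

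$$Cm+\int_\omega^{1/16}\#\{j:\tilde\rho_j<r\le d_j/10\}\,\frac{dr}r$$

to half the log determinant. The units counted at scale $r$ are at least $10r$ apart and lie in components of size $p\ge3$. A component with $p\le5$ contains at most one of them. A larger component contains at most $p/6$, because each of its members has six members within distance less than $5r$, counting itself.

In the second sum, a one-unit group contributes a factor at most $2\rho/\beta$. A pair contributes at most $10(\rho/\beta)^2$. For a split pair this follows from the bound $(1+\rho^2/s^2)(1+(s+d)^2/s^2)$, with $s^2=d\beta$. The factor is therefore at most $C\sqrt{\alpha\rho}$ per coarse unit.

In the third sum, $|u_\Gamma|$ has already been resolved to $1/\alpha\le r_\Gamma$. The factor for $\Gamma$ is thus at most $1+\alpha H_{r_\Gamma}^2/\eta^2$. By (17) and the AM–GM inequality, the product of these factors is at most $\lambda^{Cm}\prod_\Gamma r_\Gamma^{-1}$.

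Now consider the components at scale $\alpha^{-\nu}$. Let $n(\nu)$ be the sum of $\max(1,p/6)$ over components of size $p\ge3$. Let $m_2(\nu)$ count the units in smaller components, and let $k(\nu)$ count the components that belong to $\mathcal T$. Up to $o(\alpha)$, the left side of (20) is at most

$$\int_\kappa^1\Big[n(\nu)+\frac{m_2(\nu)}4\Big]d\nu+\int_0^\kappa\Big[n(\nu)+n(1+\nu)+\frac{m_2(\nu)}4+\frac{m-k(\nu)}2\Big]d\nu. \tag{21}$$

The first integrand is at most $m/3$. For the second, take a component of size $p$ at scale $\alpha^{-\nu}$. Its subcomponents add at most $\lfloor p/3\rfloor$ to $n(1+\nu)$, and its total contribution is bounded as follows.

- If $p\le2$, it contributes $3p/4$.
- If $p=3$ and it is still connected at scale $\alpha^{-1-\nu}$, it belongs to $\mathcal T$ and contributes $3$. Any other triple contributes at most $5/2$.
- If $p=4$ or $5$, it contributes at most $2+p/2\le p$.
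- If $p\ge6$, it contributes at most $p/6+p/3+p/2=p$.

The second integrand is therefore at most $m$, which proves (20).

### 4.3 Two properties that survive blurring

Let $Z,Z'$ be $m\times N$ matrices with independent $\mathcal N(0,1/N)$ entries. For $t\in[1/4,1/2]$, put $R_t=I-t^2S$ and

$$V_t=R_tU+t(2S-S^2)^{1/2}Z+t\sqrt{1-t^2}\,SZ'. \tag{22}$$

The columns of $V_t$ have covariance $(I-R_t^2)/N$. Hence $\|V_tV_t^T-I\|_{\rm op}\le N^{-1/4}$ with high probability. If $\pi$ is the law of $Z$, the Gaussian formula for relative entropy gives

$$\mathrm{KL}(V_t\,\|\,\pi)=-\tfrac N2\log\det(I-R_t^2)\le\tfrac N2\log\det S^{-1}+CmN. \tag{23}$$

With high probability the inputs satisfy $|x_\mu|^2\le2N$ and, for all unit vectors $v$ and all $s>0$,

$$\#\{\mu:|v\cdot x_\mu|\le s\}\le CP(s+\lambda/\alpha),\qquad \#\{\mu:|v\cdot x_\mu|>\lambda\}\le CN/\lambda^2. \tag{24}$$

The first bound is the relative VC inequality for slabs, which have VC dimension $O(N)$. For the second, Gaussian concentration of the operator norm and a union bound show that every $\lceil9N/\lambda^2\rceil$ inputs form a matrix of norm at most $2\sqrt N$.

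Let $b$ range over the $u_j$ and their differences within pairs. Call a sample *typical* if, for all these $b$ and all $t$,

$$|b\cdot z_\mu|\le\lambda|b|,\qquad |b\cdot(V_t-U)x_\mu|\le3\lambda|b|_S. \tag{25}$$

In expectation over $Z,Z'$, most samples are typical. To see this, apply (24) to the $O(m)$ directions $U^Tb$ and $U^TSb$, and Gaussian tail bounds to the two noise terms.

At a typical sample, the units of an atom keep a common sign along the whole path $V_tx_\mu$, and at $z_\mu$, unless $|u_A\cdot z_\mu|\le10\lambda s_A$. In that case the atom's output is bounded by $C\lambda h_A$ at all these points. Define

$$W_\mu=\sum_Ah_A\,\mathbf 1[|u_A\cdot z_\mu|\le10\lambda s_A],$$

and let $W_\mu^c$ be the same sum over coarse atoms. By (18) and (24), the average of $W^c_\mu$ is at most $\lambda^C\eta$. We choose $B$ so that the average of $W_\mu$ is at most $\lambda^{-3}$.

**The blurred inputs lie in a small set.** Consider

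$$\mathcal E=\{z:|g(z)|\ge1/\lambda\}\ \cup\bigcup_{j\text{ tight}}\{z:|u_j\cdot z|\le13\lambda\omega\}, \tag{26}$$

which has Gaussian measure at most $\lambda^C\eta^2$. If a typical sample has $|u_j\cdot z_\mu|\le10\lambda\omega$ for some tight unit, then $V_tx_\mu\in\mathcal E$ for every $t$.

Take any other typical sample with $W_\mu\le\lambda^{-2}$ and $|g(z_\mu)|\ge\lambda^{-1/2}$. Draw $t_1,\dots,t_4$ independently and uniformly. The functions $1,t,t^2,t\sqrt{1-t^2}$ are analytic and linearly independent. So almost surely there are coefficients $c_i$, depending only on the $t_i$, with $U=\sum_ic_iV_{t_i}$. Units that do not change sign are linear and obey this identity exactly, whatever their amplitude. Hence

$$\Big|g(z_\mu)-\sum_ic_i\,g(V_{t_i}x_\mu)\Big|\le\frac C\lambda\Big(1+\sum_i|c_i|\Big).$$

If all four points $V_{t_i}x_\mu$ lie outside $\mathcal E$, this forces $1+\sum_i|c_i|\ge\sqrt\lambda/C$, which has probability $o(1)$. Thus $\Pr_t(V_tx_\mu\notin\mathcal E)^4=o(1)$. In expectation over $t,Z,Z'$, most blurred inputs lie in $\mathcal E$.

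**The noise lies near a subspace.** Call a pattern $\tau\in\{\pm1\}^P$ *admissible* for a matrix $V$ if, for some $b\in\mathbb R^m$:

- at most $\lambda^2N$ samples have $|b\cdot Vx_\mu|\le1$, and on these $\tau$ is given by a homogeneous half-space of $\mathbb R^N$;
- on all other samples, $\tau_\mu=\operatorname{sign}(b\cdot Vx_\mu)$.

By Sauer's lemma there are at most $\mathrm{poly}(N)(e\lambda^2)^N$ admissible patterns.

Take admissible patterns $\tau^1,\dots,\tau^m$ and $k$ disjoint triples of indices, each with a distinguished member. Their *admissible subspace* of $\mathbb R^P$ is spanned by the following vectors, with $w\in\mathbb R^N$ and $b\in\mathbb R^m$ arbitrary:

- $(w\cdot x_\mu)_\mu$, and $(\tau^j_\mu\,w\cdot x_\mu)_\mu$ for $j$ outside the triples;
- $((\tau^j_\mu-\tau^i_\mu)\,w\cdot x_\mu)_\mu$ for $j$ in a triple with distinguished member $i$;
- $(\tau^j_\mu\,b\cdot Vx_\mu)_\mu$ for every $j$.

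Its dimension is at most $(m-k+1)N+m^2$.

We show that $\xi$ is close to such a subspace for $V=V_t$. Let $\tilde z_\mu=R_t^{-1}V_tx_\mu$. For any fixed $b$, the error $b\cdot(\tilde z_\mu-z_\mu)$ is a centered Gaussian of variance at most $2|b|_S^2$. At most samples it is therefore bounded by $\lambda|b|_S$ for all $b=u_j$. We restrict attention to typical samples with this property.

Give the units of a coarse atom the pattern $\operatorname{sign}(u_A\cdot\tilde z_\mu)$. Replacing their true signs by these patterns changes $g(z_\mu)$ by at most $C\lambda W^c_\mu$. Give every other unit the sign of $u_j\cdot\tilde z_\mu$ where $|u_j\cdot\tilde z_\mu|>\lambda/\alpha$, and its true sign elsewhere. This is the true sign on all samples under consideration, since $|u_j|_S\le1/\alpha$. By (24), these patterns are admissible with high probability.

A triple $\Gamma\in\mathcal T$ with distinguished member $i$ contributes

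$$\sum_{j\in\Gamma}(\tau^j_\mu-\tau^i_\mu)\,a_ju_j\cdot z_\mu+\tau^i_\mu\,v_\Gamma\cdot\tilde z_\mu+\tau^i_\mu\,v_\Gamma\cdot(z_\mu-\tilde z_\mu).$$

The first two terms lie in the subspace. The last terms sum to $b_\mu\cdot(z_\mu-\tilde z_\mu)$, where $b_\mu=\sum_\Gamma\operatorname{sign}(u_\Gamma\cdot z_\mu)v_\Gamma$ does not depend on the blur. The third sum in (19) gives $|b_\mu|_S^2\le k\eta^2/\alpha\le C\eta^2$. Altogether, in expectation over the blur, $\xi$ agrees with a vector of the subspace to within $\lambda^C\eta$ on most coordinates.

### 4.4 Comparing probability with information

The boundary of $\mathcal E$ lies in a number of hyperplanes that depends only on $m$. Replace $\mathcal E$ by the cubes of a fine grid that meet it, together with the exterior of a large box. This places it inside a member of a finite family of sets of measure at most $\lambda^C\eta^2$. The family does not depend on $N$ or $g$.

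Fix a small $\delta>0$. Let $\mathcal B_k$ be the set of matrices $V$ with $\|VV^T-I\|_{\rm op}\le N^{-1/4}$ for which some $(1-\delta)P$ samples have both properties:

1. their projections $Vx_\mu$ lie in one set of the finite family;
2. their noise values are within $\lambda^C\eta$ of one vector in an admissible subspace with $k$ triples.

By Section 4.3 and Markov's inequality, $\Pr(V_t\in\mathcal B_k)\ge1-\delta$ for some $t$.

Now fix $V$ independently of the data. There are at most $2^P$ choices of samples. For each choice, the first property has probability at most $\lambda^{CP}\eta^{2(1-\delta)P}$. Given the inputs, there are at most $\lambda^{CP}$ admissible subspaces. For one of dimension $D$, project the selected noise coordinates onto the complement of its restriction to those samples. The Gaussian density bound then shows that the second property has probability at most $\lambda^{CP}\eta^{(1-\delta)P-D}$. Averaging over $V\sim\pi$ and using Markov's inequality, with high probability every $k$ satisfies

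$$\pi(\mathcal B_k)\le\lambda^{CP}\eta^{3(1-\delta)P-(m-k+1)N}. \tag{27}$$

On the other hand, the data-processing inequality gives

$$(1-\delta)\log\frac1{\pi(\mathcal B_k)}\le\mathrm{KL}(V_t\,\|\,\pi)+\log2.$$

Combining this with (20), (23) and (27), and dividing by $P\lambda$, yields

$$\frac{3\kappa}2\le\frac{\gamma(1+2\kappa)}3+C\delta+o(1). \tag{28}$$

Since $\kappa>2\gamma/(9-4\gamma)$, this fails for small $\delta$ and large $\alpha$. No such student exists, which proves Theorem 2. ∎

## 5. Discussion

The divergence of test error at one parameter per sample does not extend to all networks with an adjustable first layer. In our setting the best exact fit has vanishing excess error for every $1<\gamma<3/2$. Moreover, the exponent of the best combined training and test error passes smoothly through $\gamma=1$. The improvement nevertheless has a sharp limit, which applies to every initialization, optimizer and stopping rule.

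Both bounds single out triples of nearly parallel units. Three units suffice to confine a feature to a thin region. Their two flanks fit about $2N$ samples exactly, and the remaining weight vector corrects small residuals elsewhere. The accounting in (21) shows that larger clusters, or clusters nested across many scales, do not improve the exponent.

Our results have several limitations. They assume Gaussian inputs and units without biases, and they take $N$ large before $\alpha$. For exact fits, the value $2/5$ is a limit as $\gamma\downarrow1$, and we make no claim at exactly $N_hN=P$. The construction also uses the teacher and gives no efficient algorithm. It remains to be seen how closely gradient descent can approach it, and so we do not claim to explain the plateau in the simulations of Advani and Saxe.

## Appendix A. Second moment of the planted density

Here we derive (9). Put $M'=\sqrt{1+M^2}$ and $n_{j\pm}=(v_j\pm Mu_j)/M'$. Condition (8) says that $n_f\cdot x_\mu$ lies in an interval $I_\mu$ of length $2\eta/M'$. This interval does not depend on $f$, and it lies in $[-c,c]$ with $c=C/M$. Let $h_\mu$ be its indicator divided by its Gaussian measure, and put $b=2\eta/(3M')$.

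Suppose two unit vectors $n,n'$ make an angle with sine $\theta$. The joint density of their projections, divided by the product of the marginals, is at most $\theta^{-1}e^{(s^2+s'^2)/4}$ at $(s,s')$. Also $h_\mu\le e^{c^2/2}/b$. Hence

$$\mathbb E\,h_\mu(n\cdot x)h_\mu(n'\cdot x)\le e^{c^2/2}/\max(\theta,b). \tag{29}$$

Expand $\mathcal L^2$ using two independent frames and assignments. We may replace the second assignment by independent uniform choices within each type at a cost $\mathrm{poly}(N)$, since such choices are balanced with probability at least $1/\mathrm{poly}(N)$.

The $J/2$ vectors $n'_{f'}$ of one type are orthonormal, so their squared overlaps with $n_f$ sum to at most one. At most one of these exceeds $1/2$, and $(1-s)^{-1/2}\le1+s$ for $0\le s\le1/2$. Let $\theta_f$ be the larger of $b$ and the distance from $n_f$ to the span of the second frame. Averaging (29) gives

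$$\mathbb E\,\mathcal L^2\le\mathrm{poly}(N)\,e^{c^2P'/2}\;\mathbb E\prod_f\Big(1+\frac4{J\theta_f}\Big)^{\ell N/2}. \tag{30}$$

Condition on the second frame and on tents $1,\dots,j-1$. A uniform unit vector in dimension $d$ lies within $a\le1$ of a subspace of fixed dimension $p$ with probability at most $\mathrm{poly}(d)a^{d-p}$. This applies to $n_{j+}$. Given $n_{j+}$, the part of $n_{j-}$ orthogonal to it has uniform direction and length $2M/(1+M^2)\ge1/M$. Applying the same estimate to this direction, we obtain for $a,a'\in[b,1]$

$$\Pr(\theta_{j+}\le a,\ \theta_{j-}\le a')\le\mathrm{poly}(N)\,[a\min(1,Ma')]^N.$$

The bound also holds with the flanks exchanged. Divide $[b,1]$ into intervals whose endpoints have ratio at most $1+1/N$. Tent $j$ then contributes at most $\mathrm{poly}(N)(\max\Phi)^N$ to (30), where

$$\Phi(a,a')=a\min(1,Ma')\Big(1+\frac4{Ja}\Big)^{\ell/2}\Big(1+\frac4{Ja'}\Big)^{\ell/2},\qquad b\le a\le a'\le1.$$

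On each side of $a'=1/M$, the function $\log\Phi$ is convex in $(\log a,\log a')$. Its maximum is therefore attained at one of

$$(b,b),\quad(b,1/M),\quad(1/M,1/M),\quad(b,1),\quad(1,1).$$

Since $\ell>2$ and $J/M=\eta^2$, the first four values are at most $C\eta^{4-3\ell}/J=C/C_0$, where $C$ does not depend on $C_0$. We choose $C_0$ to make this at most one. The last value is $(1+4/J)^\ell$. Thus

$$\mathbb E\,\mathcal L^2\le\mathrm{poly}(N)\exp(c^2P'/2+4\ell N),$$

which is (9).

## Appendix B. Size of the exact correction

Here we derive (13). Let $\zeta_\mu\in\mathbb R^n$, with $n=N-1-2J$, be the part of $x_\mu$ orthogonal to $e_0$ and the frame. The rows of (12) are $\chi_\mu\otimes\zeta_\mu$, where

$$\chi_\mu=(e_f,\tau_\mu/\sqrt J)\in\mathbb R^{2J}\times\mathbb R^J$$

and $\tau_{\mu j}=0$ for the sample's own tent. Given the frame and assignment, the rows are independent of each other and of the residuals.

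Let $\Pi$ project onto the orthogonal complement of the rows. Let $\Omega$ be its partial trace over $\mathbb R^n$, divided by $n$. This is a positive semidefinite $3J\times3J$ matrix, with trace at least $(3-\ell)J/2$ for large $N$.

The law of the row space is unchanged by flipping any one coordinate of $\mathbb R^{3J}$. For a flank coordinate, this follows from $(-e_f,\tau)\otimes\zeta=(e_f,-\tau)\otimes(-\zeta)$. The law is also unchanged by permuting tents or exchanging the flanks of a tent. Hence

$$\mathbb E\,\Omega=\operatorname{diag}(b_1I_{2J},\,b_2I_J),\qquad 2b_1+b_2\ge(3-\ell)/2.$$

Replacing one row changes each entry of $\Omega$ by at most $2/n$, so $\Omega$ concentrates around its mean. With high probability, $\chi^T\Omega\chi\ge(3-\ell)/5$ for every possible $\chi$.

Removing a row only increases $\Pi$. Given the other rows and $\chi_\mu$, the squared distance of row $\mu$ from their span is a Gaussian quadratic form in $\zeta_\mu$. Its matrix has norm at most two and trace at least $n\chi_\mu^T\Omega\chi_\mu$. By concentration of quadratic forms and a union bound, with high probability all these squared distances exceed $(3-\ell)n/6$.

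Let $G$ be the Gram matrix of the rows. The diagonal entries of $G^{-1}$ are the reciprocals of these squared distances, and the minimum-norm solution has squared norm $r^TG^{-1}r$. Flipping the signs of the $\zeta_\mu$ independently preserves both the distribution and the distances. It averages $r^TG^{-1}r$ to

$$\sum_\mu r_\mu^2(G^{-1})_{\mu\mu}\le CJ\eta^2.$$

Markov's inequality and the bounded change of variables from $\Delta'$ to $\Delta$ give (13).

## Appendix C. Amplitudes of isolated clusters

Here we derive (16). The difficulty is that units outside a cluster may have arbitrarily large amplitudes, so we need test functions that vanish on them exactly.

**Hermite expansion.** The even normalized Hermite coefficients of $|s|$ satisfy $c_q^2\asymp(1+q)^{-5/2}$. With $T_q=\sum_ja_ju_j^{\otimes q}$, we have

$$\sum_{q\text{ even}}c_q^2|T_q|^2\le\eta^2. \tag{31}$$

Put $\Lambda=\log(\alpha/r)$. By (31), some even $q\in[\Lambda^2/r^2,\,2\Lambda^2/r^2]$ has $|T_q|^2\le C\eta^2q^{3/2}$. We fix this $q$. Call a quantity *negligible* if it is at most $(mq)^Ce^{-\Lambda^2/C}$, which is eventually smaller than every fixed power of $r/\alpha$.

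For $F(\theta)=\sum_p\langle F_p,\theta^{\otimes p}\rangle$ with symmetric tensors $F_p$, define $\|F\|_s^2=\sum_p(1+p)^{2s}|F_p|^2$. The case $s=0$ is the Drury–Arveson norm (Arveson, 1998). For even $F$, (31) gives

$$\Big|\sum_ja_jF(u_j)\Big|\le C\eta\|F\|_2. \tag{32}$$

Along a unit-speed great circle, the first two derivatives of $\theta^{\otimes p}$ have norms $\sqrt p$ and $\sqrt{3p^2-2p}$. Consequently $C\|F\|_2$ also bounds $F$ and its first two derivatives on the sphere.

**Test functions.** For a cluster $\Gamma$, let $u=u_\Gamma$, and let $e\perp u$ be a unit vector with $v^\perp=|v^\perp|e$. Take

$$F^0=(u\cdot\theta)^q,\qquad F^1=\sqrt q\,(u\cdot\theta)^{q-1}(e\cdot\theta).$$

These are orthonormal in $\|\cdot\|_0$. Inner products between different clusters are at most $q(1-r^2/2)^{q-2}$, which is negligible. Hence

$$\sum_\Gamma\sum_{i=0,1}\langle F^i_\Gamma,T_q\rangle^2\le2|T_q|^2\le C\eta^2q^{3/2}. \tag{33}$$

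To remove the other units, define

$$G^i=F^i\prod_{j\notin\Gamma}\psi\big((u_j\cdot\theta)^q\big),\qquad \psi(z)=\frac{1-z}{1-(1-1/m)z}.$$

Then $G^i$ is even and vanishes at every $u_j$ outside $\Gamma$. On the unit disc, $|\psi|\le1+1/m$ and $|1-\psi(z)|\le|z|$.

Multiplication by $(u_j\cdot\theta)^q$ is a contraction in $\|\cdot\|_0$. Von Neumann's inequality states that a function analytic near the closed disc, applied to a Hilbert space contraction, has norm at most its supremum on the disc. Telescoping the product therefore gives

$$\|G^i-F^i\|_0\le3\sum_{j\notin\Gamma}\|(u_j\cdot\theta)^qF^i\|_0.$$

Each polynomial on the right is homogeneous of degree $2q$ in at most three variables. Its squared norm is $\binom{2q+2}2$ times its mean square on the unit sphere of $\mathbb C^3$. On that sphere,

$$|u\cdot\theta|\,|u_j\cdot\theta|\le\tfrac12(1+|u\cdot u_j|)\le1-r^2/4.$$

So $\|G^i-F^i\|_0$ is negligible. The first four derivatives of $\psi$ are bounded by $Cm^4$ on the disc. Applying the Leibniz rule to $\theta\cdot\nabla$, together with von Neumann's inequality, gives $\|G^i-F^i\|_4\le(mq)^C$. Since $\|F\|_2^2\le\|F\|_0\|F\|_4$, the norm $\|G^i-F^i\|_2$ is negligible too. By (32),

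$$\sum_{j\in\Gamma}a_jG^i(u_j)=\langle F^i,T_q\rangle+\eta\cdot(\text{negligible}). \tag{34}$$

**Induction on cluster size.** On the sphere, write $G^i(\theta)=p^i\cdot\theta+R^i(\theta)$, where $R^i$ and its gradient vanish at $u$. Up to negligible errors, $p^0=u$ and $p^1=\sqrt q\,e$. The spherical Hessian of $R^i$ is bounded by $Cq$. For a single unit, the remainder contributes nothing to (34).

If $\Gamma$ has two or three units, split it into two parts $\Gamma'$ by deleting the longest edge of its minimum spanning tree. Let $\rho$ be the largest power of two not exceeding either that edge length or $r$. Both parts are $\rho$-clusters, and $\Gamma$ has diameter at most $8\rho$. For a part consisting of a pair at distance $d$,

$$|a_1R^i(u_1)+a_2R^i(u_2)|\le Cq\big(|a_1+a_2|\rho^2+|a_2|d\rho\big)\le Cq\rho H_\rho(\Gamma').$$

The same final bound holds for a single unit. Substituting into (34), absorbing the negligible multiple of $|v_\Gamma|$, and using $r\sqrt q\ge1$, we find

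$$rH_r(\Gamma)^2\le Cr^3\sum_i\langle F^i,T_q\rangle^2+\frac{\eta^2}m+C\Lambda^4\,\frac\rho r\sum_{\Gamma'}\rho H_\rho(\Gamma')^2. \tag{35}$$

Sum over $\Gamma$. By (33), the first two terms total at most $C\eta^2\Lambda^3$. For each $\rho$, the parts form a disjoint family of smaller clusters. By induction on size, the last terms total at most

$$C\Lambda^4\eta^2\sum_{\text{dyadic }\rho\le r}\frac\rho r\log^C(\alpha/\rho)\le\eta^2\Lambda^{C'}.$$

Only two induction steps are needed, and this proves (16).
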